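# Simultaneous Projections for Consistent Linear Inequalities Converge for Every Constant Relaxation Parameter in (0, 4)

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The simultaneous projections method for finite systems of linear inequalities is usually run with a relaxation parameter in $(0,2)$. We prove that on consistent systems it converges linearly, from every starting point, for every constant parameter in $(0,4)$, and that $4$ is the exact threshold. More generally, the parameter may be any positive number below $4/(\mu_1+\mu_2)$, where $\mu_1,\mu_2$ are the two largest eigenvalues of the weighted Gram matrix of the unit normals; the classical bound is $2/\mu_1$. On inconsistent systems, with a constant parameter in the same range, the iterates need not converge. They remain bounded, however, and every cluster point of the weighted, averaged residuals is a Farkas certificate.

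## 1. INTRODUCTION

Cimmino's method [7] for linear equations was extended to inequalities by Censor and Elfving [6]. De Pierro and Iusem [8] studied the version in which the current point moves, with a relaxation parameter $\alpha$, towards a fixed convex combination of its projections on the half spaces. They proved convergence for $0<\alpha<2$, for consistent and inconsistent systems alike.

The number 2 cannot be increased for inconsistent inequalities, nor for consistent equations. Neither obstruction applies to consistent inequalities, and we ask what the true range is in that case.

Parameters above 2 have been justified in two ways. First, the iteration is a gradient method, so it converges when $\alpha<2/\mu_1$, where $\mu_1\le 1$ is the largest eigenvalue of the weighted Gram matrix of the unit normals. See Byrne [3], and [9] for equations and [12] for randomized versions. This is the best published condition on a constant parameter that we know, and uniformly over all systems it still gives $(0,2)$. Second, one may compute the parameter from the current iterate, as in [6] and in Pierra's extrapolated method [14, 5]. Both approaches keep the distance to every solution from increasing.

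Two other lines of work are related. Cegielski [4] considers compositions of two relaxed projections whose parameters have product below 4, and restores monotonicity by damping the composition. For logistic regression on separable data, gradient descent tolerates arbitrarily large steps [16]. There the gradient is bounded, whereas here an excessive step causes exponential divergence.

We show that the exact range for consistent inequalities is $(0,4)$. This follows from convergence under the condition $\alpha(\mu_1+\mu_2)<4$, where $\mu_2$ is the second largest eigenvalue. The condition improves on $\alpha<2/\mu_1$ whenever $\mu_2<\mu_1$. In the new part of the range, single steps can increase both the residual and the distance to a solution. The proof shows that these increases are compensated by the neighbouring steps.

For inconsistent systems we prove, under the same condition, that the iterates are bounded and yield a certificate of infeasibility. Boundedness theorems for other projection methods can be found in [2, 1, 15].

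## 2. THE ALGORITHM

We are given $r\ge2$ inequalities in $\mathbb R^n$,

$$\langle a^i,x\rangle\le b_i\qquad(1\le i\le r),\tag{1}$$

scaled so that $\|a^i\|=1$, and weights $\lambda_i>0$ with sum 1. Let $C$ be the solution set, and let the subscript $+$ denote the componentwise positive part. Put

$$P_ix=x-(\langle a^i,x\rangle-b_i)_+\,a^i,\qquad P=\sum_i\lambda_iP_i,\qquad f(x)=\sum_i\lambda_i\|P_ix-x\|^2 .$$

ALGORITHM. Starting from any $x^0\in\mathbb R^n$, let

$$x^{k+1}=P_\alpha x^k,\qquad P_\alpha=I+\alpha(P-I).\tag{2}$$

Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of the matrix $\big(\sqrt{\lambda_i\lambda_j}\,\langle a^i,a^j\rangle\big)$. Unless otherwise stated, we assume

$$0<\alpha<\frac4{\mu_1+\mu_2}.\tag{3}$$

That matrix is positive semidefinite with trace 1, so every $\alpha\in(0,4)$ satisfies (3).

Let $A$ be the matrix with rows $A_i=\sqrt{\alpha\lambda_i}\,a^i$, and put

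$$d_i=\sqrt{\alpha\lambda_i}\,b_i,\qquad G=AA^T,\qquad s^k=Ax^k-d,\qquad u^k=(s^k)_+,\qquad \rho_k=\|u^k\|.$$

Then $\rho_k^2=\alpha f(x^k)$, and (2) becomes

$$x^{k+1}=x^k-A^Tu^k,\qquad s^{k+1}=s^k-Gu^k.\tag{4}$$

If $\rho_k=0$, the sequence is constant from $k$ on. By an *index* we mean an integer $k\ge0$ with $\rho_k>0$. For indices $j,k$ define

$$v^k=\frac{u^k}{\rho_k},\qquad e_k=2-\langle v^k,Gv^k\rangle,\qquad c_{jk}=\langle v^j,v^k\rangle,\qquad t_{jk}=\langle v^j,(I-G)v^k\rangle .$$

The vectors $v^k$ are nonnegative, so $0\le c_{jk}\le1$. This is the property that distinguishes inequalities from equations.

Since $\langle u^k,s^k\rangle=\rho_k^2$, we have for every $z\in\mathbb R^n$

$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-e_k\rho_k^2+2\langle u^k,Az-d\rangle .\tag{5}$$

We call $k$ *long* if $e_k<0$, and *short* otherwise. A long step goes beyond the mirror image of $x^k$ in the hyperplane $\langle u^k,Ax-d\rangle=0$.

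## 3. AUXILIARY RESULTS

Our aim is a lower bound for $\sum e_k\rho_k^2$. In this section all iteration numbers are assumed to be indices. The two largest eigenvalues of $G$ are $\gamma_1=\alpha\mu_1$ and $\gamma_2=\alpha\mu_2$. Put

$$\theta=\max\{1,\gamma_1-2\},\qquad \eta=\min\{2,\,4-\gamma_1-\gamma_2\}.$$

By (3), $1\le\theta<2$ and $\eta>0$. The spectrum of $G$ lies in $[0,2+\theta]$, so $-\theta\le e_k\le2$.

LEMMA 1. *The residuals satisfy*

$$\rho_{k+1}\le t_{k,k+1}\,\rho_k,\tag{6}$$

$$\rho_{k+1}\le t_{k,k+1}\,\rho_k+t_{k-1,k+1}\,\rho_{k-1},\tag{7}$$

$$\rho_{k+1}\ge(e_{k-1}-1)\rho_{k-1}+(t_{k-1,k}-c_{k-1,k})\rho_k.\tag{8}$$

*Proof.* Componentwise, $s^{k+1}\le(I-G)u^k$ and

$$s^{k+1}=s^{k-1}-Gu^{k-1}-Gu^k\le(I-G)u^{k-1}+(I-G)u^k .$$

Taking inner products with $v^{k+1}$ gives (6) and (7). For (8), substitute the displayed expression for $s^{k+1}$ in $\rho_{k+1}\ge\langle v^{k-1},u^{k+1}\rangle\ge\langle v^{k-1},s^{k+1}\rangle$. ∎

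LEMMA 2. *Suppose that $t=t_{jk}>0$, and let $c=c_{jk}$. Then*

$$e_j+e_k\ge\eta+2ct,\tag{9}$$

$$t^2\le(\theta+e_j)(\theta+e_k),\tag{10}$$

$$t\le1+\theta/2,\qquad t^2\le1+\theta\,(2-\max\{e_j,e_k\}).\tag{11}$$

*Proof.* If $c<1$, the compression of $G$ to the span of $v^j,v^k$ has trace at most $\gamma_1+\gamma_2\le4-\eta$, by Ky Fan's maximum principle [10]. That is,

$$(2-e_j)+(2-e_k)-2c(c-t)\le(4-\eta)(1-c^2).$$

If $c=1$, both sides vanish. In either case $e_j+e_k\ge\eta(1-c^2)+2c^2+2ct$, which gives (9).

Since $c\ge0$, we have $t\le\langle v^j,((2+\theta)I-G)v^k\rangle$. The Cauchy–Schwarz inequality for this semidefinite form gives (10). Similarly $t\le\|(1+\theta/2)I-G\|\le1+\theta/2$. Finally, $(I-G)^2\preceq I+\theta G$, so

$$t^2\le\|(I-G)v^j\|^2\le1+\theta(2-e_j),$$

and the same holds with $k$ in place of $j$. ∎

By (6), $t_{k,k+1}>0$. Consequently

$$e_k+e_{k+1}\ge\eta,\qquad \rho_{k+1}\le2\rho_k .\tag{12}$$

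In particular, two consecutive indices cannot both be long.

The main case is $\gamma_1\ge3$, which we assume from here to the end of Lemma 6. Then $M=G-(2-\theta)I$ has the eigenvalue $2\theta$, with a unit eigenvector $\omega$, and its other eigenvalues are negative. Hence $M=2\theta\,\omega\omega^T-S$ with $S\succeq0$. Put

$$m_{jk}=\langle v^j,Mv^k\rangle=(\theta-1)c_{jk}-t_{jk},\qquad\text{so that}\qquad m_{kk}=\theta-e_k .$$

If $e_k<\theta$, then $\langle\omega,v^k\rangle\ne0$, and we denote its sign by $\sigma_k$. For $e_j,e_k<\theta$ we have the reverse Cauchy–Schwarz inequality

$$\sigma_j\sigma_k\,m_{jk}\ge\sqrt{(\theta-e_j)(\theta-e_k)} .\tag{13}$$

Indeed, with $S_k=\langle v^k,Sv^k\rangle$, the left side is at least

$$\sqrt{(m_{jj}+S_j)(m_{kk}+S_k)}-\sqrt{S_jS_k}\ge\sqrt{m_{jj}m_{kk}} .$$

Call $k$ *regular* if $e_k<2-1/\theta$, or equivalently $\theta(\theta-e_k)>(\theta-1)^2$. A regular index is called *positive* or *negative* according to $\sigma_k$. Long indices are regular.

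LEMMA 3. *The sign of $\omega$ can be chosen so that the following hold.*

(i) *Every long index is positive.*

(ii) *If $j$ is regular and $k$ is long, then $t_{jk}>0$ if and only if $j$ is negative. In particular, a regular neighbour of a long index is negative.*

(iii) *If $j,k$ are regular and have the same sign, then $t_{jk}\le\theta-1-\sqrt{(\theta-e_j)(\theta-e_k)}$.*

*Proof.* If $j$ is regular and $k$ is long, (13) gives $\sigma_j\sigma_km_{jk}>\theta-1$. Hence $t_{jk}$ has the sign $-\sigma_j\sigma_k$. By (9), two long indices cannot have $t_{jk}>0$, so all long indices have the same sign. This gives (i) and (ii). Part (iii) follows from (13) and $c_{jk}\le1$. ∎

The next lemma bounds the residual at a long step by the residuals on its two sides.

LEMMA 4. *If $k$ is long, then $\theta\rho_k\le\rho_{k-1}+\rho_{k+1}$.*

*Proof.* Write $e=e_{k-1}>0$, $t=t_{k-1,k}$ and $c=c_{k-1,k}$. By (8) and (6),

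$$\rho_{k-1}+\rho_{k+1}-\theta\rho_k\ge e\rho_{k-1}-(\theta+c-t)\rho_k\ge\Big(\frac et-(\theta+c-t)\Big)\rho_k .$$

It suffices to prove $e\ge t(\theta+c-t)$. If $c\ge\theta-t$, this follows from $e\ge2ct$, a consequence of (9).

Suppose that $c<\theta-t$. We have $m_{k-1,k}^2\ge\theta(\theta-e)$, by (13) if $e<\theta$ and trivially otherwise. So it is enough to show that

$$\psi(c)=\theta^2-\big((\theta-1)c-t\big)^2-\theta t(\theta+c-t)\ge0 .$$

For fixed $t$ the function $\psi$ is concave. At the ends of $[0,\theta-t]$,

$$\psi(0)=(\theta-t)\big(\theta-(\theta-1)t\big)\ge0,\qquad \psi(\theta-t)=\theta(2-\theta)(\theta-t)^2\ge0 .\qquad∎$$

For a long index $k\ge1$ we split $|e_k|\rho_k^2=B_k+R_k$, where

$$B_k=\frac{|e_k|}{\theta^2}\big(\rho_{k-1}^2+\rho_k^2\big),\qquad R_k=\frac{|e_k|}{\theta^2}\big((\theta^2-1)\rho_k^2-\rho_{k-1}^2\big).$$

The part $R_k$ will be compensated by the following step, and $B_k$ by the preceding one or two.

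LEMMA 5. *Let $j-1\ge1$ be long, and put $w=\max\{\rho_{j-1}/\rho_j,\ 1/\theta\}$. Then*

$$\theta^2R_{j-1}\le e_j\big(\theta^2-1-(\theta-w)_+^2\big)\rho_j^2 .$$

*Proof.* Let $\xi=\rho_{j-1}/\rho_j$. By Lemma 4,

$$\frac{\theta^2R_{j-1}}{|e_{j-1}|\rho_j^2}\le(\theta^2-1)\xi^2-(\theta\xi-1)_+^2\le(\theta^2-1)w^2-(\theta w-1)^2=\theta^2-1-(\theta-w)^2 .$$

The last expression is at most $\theta^2-1-(\theta-w)_+^2$, which is nonnegative because $w\ge1/\theta$. Finally, $|e_{j-1}|\le e_j$ by (12). ∎

When $j\ge1$ and $j+1$ is long, we use the notation

$$\delta=|e_{j+1}|,\qquad D=e_j-\delta\ge\eta,\qquad \xi=\frac{\rho_{j-1}}{\rho_j},\qquad \kappa=\sqrt{\frac{\theta+e_j}{\theta+\delta}}\ge1,\qquad \bar\theta=\sqrt{\theta^2-\delta^2}.$$

We call a number $w\ge0$ *admissible* if $\rho_{j+1}/\rho_j\le\kappa\bar\theta-w/\kappa$.

LEMMA 6. *Let $j\ge1$ and let $j+1$ be long.*

(i) *If $w$ is admissible, then*

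$$\theta^2B_{j+1}/\rho_j^2\le\delta+\tfrac14\theta^2D+\delta(\bar\theta-w)_+^2 .$$

(ii) *The number $0$ is admissible. If $j-1$ is positive and $e_{j-1}<1$, then $(1-(e_{j-1})_+)/\theta$ is admissible. If $j-1$ is long, then $\max\{\xi,1/\theta\}$ is admissible.*

*Proof.* (i) Replacing $w$ by $\min\{w,\bar\theta\}$, we may assume $w\le\bar\theta$. Then

$$\frac{\rho_{j+1}^2}{\rho_j^2}\le\kappa^2\bar\theta^2-2\bar\theta w+w^2=D(\theta-\delta)+(\bar\theta-w)^2 .$$

Add 1, multiply by $\delta$, and use $\delta(\theta-\delta)\le\theta^2/4$.

(ii) By (10), $t_{j,j+1}\le\kappa\bar\theta$, so (6) shows that $0$ is admissible. Put $m=-t_{j-1,j+1}$. By (7), every $w$ with $0\le w\le\kappa m\xi$ is admissible.

Let $j-1$ be positive with $e_{j-1}<1$. Put $\tau=(e_{j-1})_+/\theta$ and $\nu=\sqrt{1+\delta/\theta}\ge1$. Lemma 3(iii) gives

$$m\ge\theta\nu\sqrt{1-\tau}-(\theta-1)\ge\nu\big(\theta\sqrt{1-\tau}-(\theta-1)\big)\ge0,$$

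where the last inequality holds because $\sqrt{1-\tau}\ge1-\tau\ge1-1/\theta$. By (6) and (10), $\xi\ge1/(\theta\kappa\nu\sqrt{1+\tau})$. Therefore

$$\kappa m\xi\ge\sqrt{\frac{1-\tau}{1+\tau}}-\frac{\theta-1}\theta\ge1-\tau-\frac{\theta-1}\theta=\frac{1-(e_{j-1})_+}\theta .$$

If $j-1$ is long, then $\tau=0$ and $m\ge1$, so $\kappa m\xi\ge\xi$ as well. ∎

We now allow $\gamma_1<3$ again, and in that case put $R_k=0$ for all $k$. In both cases put $R_k=0$ for short $k$, and define

$$p_k=e_k\rho_k^2+R_k-R_{k-1}\quad(k\ge2),\qquad \epsilon_0=\eta\min\{\tfrac18,\ \theta^{-2}-\tfrac14\}>0 .$$

By Lemma 5, or trivially when $R_{j-1}=0$,

$$p_j\ge e_j\rho_j^2/\theta^2\ge0\qquad\text{for short }j\ge2.\tag{14}$$

LEMMA 7. *Let $j\ge3$ and let $j+1$ be long.*

(i) *If $j-1$ is long, then $p_j+p_{j+1}\ge\epsilon_0\rho_j^2$.*

(ii) *If $j-1$ is short, then $p_{j-1}+p_j+p_{j+1}\ge\epsilon_0\rho_j^2$.*

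*Proof.* Suppose first that $\gamma_1<3$, so that $\theta=1$. By (6) and (10),

$$\frac{p_j+p_{j+1}}{\rho_j^2}\ge e_j-\delta(1-\delta)(1+e_j)=\delta^3+D\big(1-\delta(1-\delta)\big)\ge\tfrac34\eta .$$

With (14), this proves both parts. From now on let $\gamma_1\ge3$. Then $p_{j+1}=-B_{j+1}$.

(i) Apply Lemmas 5 and 6 with $w=\max\{\xi,1/\theta\}$. Since $\delta\le e_j$ and $\bar\theta\le\theta$,

$$\frac{\theta^2(R_{j-1}+B_{j+1})}{\rho_j^2}\le e_j(\theta^2-1)+\delta+\tfrac14\theta^2D=\theta^2e_j-\big(1-\tfrac14\theta^2\big)D .$$

Hence $p_j+p_{j+1}\ge(\theta^{-2}-\frac14)D\rho_j^2$.

(ii) Here $p_j=e_j\rho_j^2$. Put

$$\chi(w)=(\bar\theta-w)_+^2-(\theta^2-1),\qquad Q=\theta^2p_{j-1}/\rho_j^2 .$$

For admissible $w$, Lemma 6(i) gives

$$\theta^2(p_{j-1}+p_j+p_{j+1})/\rho_j^2\ge Q+\tfrac34\theta^2D-\delta\chi(w).$$

The right side is at least $\frac14\theta^2D$, which suffices, provided that

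$$\delta\chi(w)\le Q+D/2.\tag{15}$$

We find an admissible $w$ satisfying (15). Write $e'=e_{j-1}\ge0$. By (14), $Q\ge e'\xi^2$, and by (6), $\xi\ge1/t_{j-1,j}$. Also

$$\delta\chi(0)=\delta(1-\delta^2)\le\min\{\delta,\tfrac25\}.$$

*Case 1: $j-1$ is not regular.* Then $e'\ge1$, and (11) gives $\xi^2\ge\frac12$. So $Q\ge\frac12$, and $w=0$ works.

*Case 2: $j-1$ is positive.* By Lemma 3(ii), $j-2$ is short. Hence, by (11),

$$Q=\theta^2e'\xi^2\ge\frac{\theta^2e'}{(1+\theta/2)^2}\ge\tfrac49e' .$$

If $e'\ge1$, take $w=0$. Otherwise take $w=(1-e')/\theta$, which is admissible by Lemma 6(ii). The function $\chi$ is convex and $\chi(1/\theta)\le\theta^{-2}-1\le0$. Therefore $\delta\chi(w)\le e'\delta\chi(0)\le\frac25e'\le Q$.

*Case 3: $j-1$ is negative.* By Lemma 3(ii), $t_{j-1,j+1}>0$. So (9) gives $e'\ge\delta$, and $Q\ge\delta\xi^2$.

If $j$ is regular, it is negative by Lemma 3(ii). Lemma 3(iii) then gives $t_{j-1,j}\le\theta-1<1$, so $Q\ge\delta$. If $j$ is not regular, then $e_j\ge1$, and $\xi^2\ge\frac12$ by (11). So $Q+D/2\ge(\delta+D)/2=e_j/2\ge\frac12$. In both situations $w=0$ works. ∎

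PROPOSITION 1. *Under (3) there are constants $\epsilon,K>0$, depending only on $\gamma_1$ and $\gamma_2$, such that for every $x^0$ and every short index $N$,*

$$\sum_{k=0}^Ne_k\rho_k^2\ \ge\ \epsilon\sum_{k=0}^N\rho_k^2-K\rho_0^2 .$$

*Proof.* Since $\rho_k\le2^k\rho_0$, any fixed number of initial terms can be absorbed in $K\rho_0^2$. We may therefore assume $N\ge5$. As $R_N=0$, it suffices to bound $\sum_{k=2}^Np_k$ from below.

To each long $k$ with $4\le k\le N$ attach a block: $\{k-1,k\}$ if $k-2$ is long, and $\{k-2,k-1,k\}$ otherwise. These blocks are disjoint. Call $j\in[3,N]$ *marked* if $j+1$ is a long index not exceeding $N$, or if $j$ lies in no block and $e_j\ge\eta/2$. By Lemma 7 and (14),

$$\sum_{k=2}^Np_k\ge\epsilon_0\sum_{j\text{ marked}}\rho_j^2-|p_2|-|p_3| .$$

Every triple $\{j,j+1,j+2\}\subset[3,N]$ contains a marked index. This is clear if one of $j+1,j+2,j+3$ is a long index not exceeding $N$. Otherwise $j+1$ lies in no block, and $j$ either is long or lies in no block. Since $e_j+e_{j+1}\ge\eta$, one of $j,j+1$ is then marked.

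Using $\rho_{k+1}\le2\rho_k$, we obtain

$$\sum_{k=5}^N\rho_k^2\le(1+4+16)\sum_{j\text{ marked}}\rho_j^2 .$$

The assertion follows with $\epsilon=\epsilon_0/21$. ∎

## 4. CONVERGENCE RESULTS

Summing (5) and applying Proposition 1, we get for every $z\in\mathbb R^n$ and every short index $N$

$$\epsilon\sum_{k=0}^N\rho_k^2\le\|x^0-z\|^2+K\rho_0^2+2\sum_{k=0}^N\langle u^k,Az-d\rangle .\tag{16}$$

We also use Hoffman's theorem [11]: there is a constant $h$, depending only on $A$, such that for every nonempty set $Z=\{z:Az\le d'\}$ and every $x$,

$$\operatorname{dist}(x,Z)\le h\|(Ax-d')_+\| .$$

Put $K_0=h^2+K$.

THEOREM 1. *Let (1) be consistent, and let $\alpha$ satisfy (3); in particular, $\alpha$ may be any number in $(0,4)$. Then for every $x^0$ the sequence (2) converges to a point $x^*\in C$. There are constants $L$ and $q<1$, independent of $x^0$, such that*

$$f(x^k)\le Lq^{2k}f(x^0),\qquad \|x^k-x^*\|\le Lq^k\operatorname{dist}(x^0,C).$$

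*Proof.* In (16) let $z$ be the point of $C$ nearest to $x^0$. The last sum is nonpositive, so $\sum_{k\le N}\rho_k^2\le(K_0/\epsilon)\rho_0^2$ for every short $N$. If $N\ge1$ is long, then $N-1$ is short and $\rho_N\le2\rho_{N-1}$. Thus, whether or not the sequence terminates,

$$\sum_{k\ge0}\rho_k^2\le K_1\rho_0^2,\qquad K_1=1+5K_0/\epsilon .$$

Apply this with $x^m$ as the starting point. The tails $T_m=\sum_{k\ge m}\rho_k^2$ satisfy $T_m\le K_1(T_m-T_{m+1})$. With $q^2=1-1/K_1$, it follows that

$$\rho_m^2\le T_m\le K_1q^{2m}\rho_0^2 .$$

Since $\|A\|<2$, we have $\|x^{k+1}-x^k\|\le2\rho_k$ and $\rho_0\le2\operatorname{dist}(x^0,C)$. So the sequence converges at the stated rate, and $f$ vanishes at its limit. ∎

THEOREM 2. *Let (1) be inconsistent, and let $\alpha$ satisfy (3). Then for every $x^0$ the sequence (2) is bounded. The vectors $y^N$ with components*

$$y_i^N=\frac{\lambda_i}N\sum_{k<N}(\langle a^i,x^k\rangle-b_i)_+$$

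*are bounded, and each of their cluster points $y$ satisfies*

$$y\ge0,\qquad\sum_iy_ia^i=0,\qquad\sum_iy_ib_i<0 .$$

*Proof.* The function $f$ attains its minimum [8, Theorem 1 and Proposition 2]. Hence $\rho_k\ge\rho_*$ for all $k$ and some $\rho_*>0$.

(i) *The residuals are bounded.* The set $Z=\{z:Az-d\le(-d)_+\}$ contains $0$, and $\operatorname{dist}(x^0,Z)\le h\rho_0$. For $z\in Z$,

$$2\langle u^k,Az-d\rangle\le2\|d\|\rho_k\le\tfrac\epsilon2\rho_k^2+\tfrac2\epsilon\|d\|^2 .$$

So for short $N$, (16) gives

$$\min_{k\le N}\rho_k^2\le\frac{2K_0\rho_0^2}{\epsilon(N+1)}+\frac{4\|d\|^2}{\epsilon^2}.\tag{17}$$

Fix an integer $N_0\ge16K_0/\epsilon$, and put $H=\max\{\rho_0,4\|d\|/\epsilon\}$. Suppose that $\rho_m\le H$, so that $\rho_{m+1}\le2H$. Apply (17) to the sequence starting at $x^{m+1}$, with $N\in\{N_0,N_0+1\}$ short for that sequence. We find $m'$ with $m<m'\le m+N_0+2$ and $\rho_{m'}\le H$. By induction and (12), $\rho_k\le2^{N_0+2}H$ for all $k$.

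(ii) *The iterates are bounded.* Choose $\pi\ge0$ with $A^T\pi=0$ and with the largest possible support $J$. The numbers $s_i^k$ are bounded above, and $\langle\pi,s^k\rangle$ is constant. Hence $s_i^k$ is bounded for $i\in J$. So the component of $x^k$ in $V=\operatorname{span}\{A_i:i\in J\}$ is bounded.

Let $\zeta^k$ be the component of $x^k$ in $V^\perp$. We bound it by the argument of the perceptron convergence theorem [13]. No nontrivial nonnegative combination of the $A_i$ with $i\notin J$ lies in $V$. Otherwise, adding a large multiple of $\pi$ to the resulting dependence would enlarge $J$. By separation there is $g\in V^\perp$ with $\langle A_i,g\rangle\ge1$ for all $i\notin J$. With $w_k=\sum_{i\notin J}u_i^k$, (4) gives

$$\sum_{k<N}w_k\le\langle g,\zeta^0-\zeta^N\rangle .$$

Whenever $u_i^k>0$ we have $\langle A_i,x^k\rangle>d_i$, so $\langle A_i,\zeta^k\rangle$ is bounded below by a constant. Since $w_k$ is bounded, (4) yields $\|\zeta^{k+1}\|^2\le\|\zeta^k\|^2+K_2w_k$ for some constant $K_2$. Therefore

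$$\|\zeta^N\|^2\le\|\zeta^0\|^2+K_2\|g\|\,(\|\zeta^0\|+\|\zeta^N\|),$$

and $\zeta^N$ is bounded.

(iii) *The certificate.* By (i), the vectors $y^N$ are bounded. By (2) and (ii),

$$\sum_iy_i^Na^i=\frac{x^0-x^N}{\alpha N}\to0 .$$

Moreover, $\sum_iy_i^Nb_i=(\alpha N)^{-1}\sum_{k<N}\langle u^k,d\rangle$. Take $z=0$ in (16). Since $u^k$ is bounded and one of any two consecutive indices is short,

$$\limsup_N\sum_iy_i^Nb_i\le-\frac{\epsilon\rho_*^2}{2\alpha}<0 .\qquad∎$$

The following examples show the limits of the two theorems.

PROPOSITION 2.

(i) *For every $\alpha\ge4$ there is a consistent system with a nonconvergent sequence (2), and an inconsistent system with an unbounded one.*

(ii) *For every $\alpha>4$ there is a system whose solution set has nonempty interior and which has an unbounded sequence (2).*

(iii) *For every $\alpha\in[2,4)$ there is an inconsistent system with an orbit of period two.*

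(iv) *In Theorem 1, condition (3) cannot be replaced by $0<\alpha<4/\mu_1$.*

*Proof.* On the real line take the inequalities $x\le-\beta$ and $-x\le-\beta$, with equal weights. For $x\ne0$ with $|x|\ge|\beta|$,

$$P_\alpha x=-\operatorname{sgn}(x)\Big[\Big(\frac\alpha2-1\Big)|x|+\frac{\alpha\beta}2\Big].$$

For (i) take $x^0=1$, with $\beta=0$ and $\beta=1$ respectively. For (ii) take $\beta=-1$ and $x^0>\alpha/(\alpha-4)$. For (iii) take $\beta=1$ and $x^0=\alpha/(4-\alpha)$.

For (iv) take three unit normals in the plane at angles $0^\circ,120^\circ,240^\circ$, with $b=0$, equal weights and $\alpha=6$. Then $\mu_1=\frac12$, so $\alpha<4/\mu_1$. The map $P_\alpha$ cyclically permutes the unit vectors at angles $30^\circ,150^\circ,270^\circ$. ∎

COROLLARY 1. *A constant parameter $\alpha>0$ makes (2) converge for all consistent systems (1), all weights and all starting points if and only if $\alpha<4$.*

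*Proof.* Combine Theorem 1 with Proposition 2(i). ∎

## 5. THE CASE OF A SLOWLY VARYING PARAMETER

The estimate in Theorem 1 is uniform in the starting point. This allows the parameter to change gradually.

THEOREM 3. *Let (1) be consistent. Let the numbers $\alpha_k$ lie in a compact subinterval $\Lambda$ of $(0,4/(\mu_1+\mu_2))$, and suppose that $\alpha_{k+1}-\alpha_k\to0$. Then for every $x^0$ the sequence $x^{k+1}=P_{\alpha_k}x^k$ converges to a point of $C$.*

*Proof.* The function $\varphi=\sqrt f$ and the map $I-P$ are 1-Lipschitz, and $\|Px-x\|\le\varphi(x)$. Hence for $\alpha,\beta>0$,

$$\varphi(P_\beta x)\le(1+\beta)\varphi(x),\qquad \|P_\beta x-P_\alpha x'\|\le(1+\alpha)\|x-x'\|+|\beta-\alpha|\,\varphi(x).\tag{18}$$

By Theorem 1, for each $\alpha\in\Lambda$ there is $N(\alpha)\ge1$ such that $\varphi(P_\alpha^{N(\alpha)}x)\le\varphi(x)/4$ for all $x$. Iterating (18), we find $\tau(\alpha)>0$ such that any $N(\alpha)$ steps with parameters within $\tau(\alpha)$ of $\alpha$ at least halve $\varphi$, from any starting point.

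Cover $\Lambda$ by finitely many open intervals with centres $\alpha$ and radii $\tau(\alpha)/2$. Let $N^*$ be the largest of the corresponding numbers $N(\alpha)$. For all large $m$, the parameters $\alpha_m,\dots,\alpha_{m+N^*}$ lie within $\tau(\alpha)$ of one of these centres. So $\varphi$ is halved within $N^*$ steps after $m$. By (18), $\varphi(x^k)$ tends to zero geometrically. The step lengths are therefore summable, and the limit lies in $C$. ∎

For parameters in a compact subinterval of $(0,2)$, no restriction on $\alpha_{k+1}-\alpha_k$ is needed [8]. We have not determined whether this restriction can be dropped in Theorem 3.
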